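# A polynomial probability bound for Rademacher chaos of any order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate S-Lemma rests on a lower bound for the probability that a zero-diagonal quadratic form in random signs is nonpositive. We prove that a homogeneous multilinear form of degree $d$, in any number of independent uniform signs, is nonpositive with probability at least $(4d)^{-C}$. Here $C$ is an absolute constant, which we do not compute. The bounds obtained from moments are exponentially small in $d$. For every even $d$ we also construct a form for which the probability is $O(\sqrt{\log d/d})$, so the true decay along even degrees is polynomial.

*Keywords:* Rademacher chaos; Probability bound; S-Lemma; Noise stability

## 1. Introduction

This note establishes the following bound.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $n\ge d\ge1$, let*
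$$f(x)=\sum_{I\subseteq\{1,\dots,n\},\ |I|=d}a_I\prod_{i\in I}x_i\qquad(a_I\in\mathbb R),\tag{1}$$
*and let $\xi$ be uniformly distributed on $\{-1,1\}^n$. Then*
$$\Pr(f(\xi)<0)\ge\left(\frac{\Pr(f(\xi)\ne0)}{2d}\right)^{C},\qquad \Pr(f(\xi)\le0)\ge(4d)^{-C}.\tag{2}$$
*Both inequalities remain true for any independent symmetric random variables $\xi_1,\dots,\xi_n$.*

For $d=2$ the second probability is $\Pr(\xi^TB\xi\le\operatorname{Tr}B)$ for a symmetric matrix $B$. Ben-Tal, Nemirovski and Roos [1] bounded it below by $1/(8n^2)$ in their proof of the Approximate S-Lemma, and conjectured the bound $1/4$. Derinkuyu, Pınar and Camcı [3] obtained $1/(2n)$ by using sign changes of the variables in place of moments. He et al. [4] and Veraar [10] proved bounds independent of $n$, and Yuan [11] disproved the value $1/4$.

For general $d$, the dimension-free bounds known to us come from hypercontractivity [7, Chapter 9]. The inequality $\|f\|_2\le e^{d/2}\|f\|_1$ of Ivanisvili and Tkocz [5] gives, for $f\not\equiv0$,
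$$\Pr(f(\xi)<0)\ge\frac{\|f\|_1^2}{4\|f\|_2^2}\ge\frac{e^{-d}}4 .$$
An exponential loss is unavoidable on this route, because $\prod_{i\le d}(x_{2i-1}+x_{2i})$ is negative with probability $2^{-d-1}$. This example also explains the numerator in (2). Homogeneity is essential too: $1-\prod_{i\le d}(1+x_i)$ has mean zero and is nonpositive with probability $2^{-d}$.

Let $p_d$ be the infimum of $\Pr(f(\xi)\le0)$, for uniform signs, over all $n$ and all forms (1). Symmetry gives $p_d=1/2$ for odd $d$. For even $d$ no constant bound holds, and our two theorems give $p_d=d^{-\Theta(1)}$.

**Theorem 2.** *If $d\ge2$ is a power of two, then $p_d\le1/(2d)$. For all even $d$, $p_d=O(\sqrt{\log d/d})$.*

Theorem 1 applies to the rounding step of the Approximate S-Lemma when the indefinite constraint is a form (1). Given nonzero positive semidefinite matrices $R_1,\dots,R_K$, there is a sign vector $x$ with $f(x)\le0$ and $x^TR_kx\le\rho^2\operatorname{Tr}R_k$ for all $k$, where
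$$\rho:=\Big(2\log\Big(4(4d)^C\sum_{k=1}^K\operatorname{rank}R_k\Big)\Big)^{1/2}.\tag{3}$$
The moment bound gives instead
$$\rho:=\Big(2\log\Big(16e^d\sum_{k=1}^K\operatorname{rank}R_k\Big)\Big)^{1/2}.\tag{4}$$

## 2. Proof of the main result

We argue by contradiction. Along a random walk on the cube, a form (1) drifts towards zero. If it were almost never negative, it should behave like a nonnegative supermartingale and die out, which a stationary process cannot do. The difficulty is that rare but very large negative values might cancel the drift. Lemmas 3 and 4 show that a polynomial of low degree changes little, relative to its own size, under small noise. Lemmas 5–10 use this to exclude the cancellation.

Let $\mu$ be the uniform measure on $\Omega_n=\{-1,1\}^n$. Points are multiplied coordinatewise, $x^i$ is $x$ with its $i$th sign changed, and $\Delta_iu(x)=u(x^i)-u(x)$. We put $u_\pm=\max(\pm u,0)$ and $0/0=0$. The letter $c$ denotes absolute constants that may change between occurrences.

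Let $W_t$ start at $(1,\dots,1)$, with each coordinate changing sign independently at rate $1$. Let $X_t=X_0W_t$, where $X_0$ is uniform and independent of $W$. This walk is stationary and reversible, with generator $L=\sum_i\Delta_i$ and semigroup $T_t=e^{tL}$. We write $\mathbb E_x$ for expectation given $X_0=x$.

A coordinate of $W_t$ equals $-1$ with probability $\nu_t=(1-e^{-2t})/2\le t$. For $0<\delta\le1/2$ we have $\nu_\delta\ge\delta/2$, and hence
$$T_\delta u(x^i)\le(2/\delta)\,T_\delta u(x)\qquad\text{for }u\ge0.\tag{5}$$
For vectors in a Hilbert space define $r(a,b)=|a-b|/(|a|+|b|)$. Then
$$r(a,b)\le1/3\quad\Longrightarrow\quad |a|/2\le|b|\le2|a|\ \text{ and }\ |a-b|\le3r(a,b)|a|.\tag{6}$$

Part (a) of the first lemma is a weak form of the Gotsman–Linial bound proved in [8], and the weighted grading operator $M$ is an idea from that work. We include the argument because part (b) needs the same operator.

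**Lemma 3.** *Let $g$ be a real polynomial of degree at most $d$ with no zeros on $\Omega_m$. Put $\kappa=(d^2/m)^{1/3}$ and*
$$\beta_i(x)=\frac{|g(x^i)|-|g(x)|}{|g(x^i)|+|g(x)|}.$$

*(a) For uniform $x$ and $i$, $\Pr(g(x)g(x^i)<0)\le6\kappa$.*

*(b) $\sum_i\mathbb E\beta_i^2\le2(3\kappa m)^{1/2}\big(\mathbb E(\sum_i\beta_i)^2\big)^{1/2}$.*

**Proof.** In $\mathbb R^{\Omega_m}$ let $U_k=\{|g|^{1/2}u:\deg u\le k\}$ and $U_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $U_k\cap U_{k-1}^\perp$, which has dimension $\binom mk$. Set
$$M=\sum_{k=0}^m(2k-m)\Pi_k .$$
Thus $\operatorname{Tr}M=0$ and $\operatorname{Tr}M^2=m2^m$.

The symmetric matrix $Z=\operatorname{diag}(x_i)$ maps $U_k$ into $U_{k+1}$. Hence $Z=Z^++Z^0+Z^-$, where the three parts raise $k$ by one, preserve it and lower it by one. Conjugation by $\sum_k(\pm\sqrt{-1})^k\Pi_k$ shows that both matrices $Z^0\pm\sqrt{-1}(Z^+-Z^-)$ are unitary. So $MZ-ZM=2(Z^+-Z^-)$ has operator norm at most $2$. Its entries are $M_{xy}(y_i-x_i)$, and therefore
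$$\sum_{y:\,y_i\ne x_i}M_{xy}^2\le1\qquad\text{for all }x,i.\tag{7}$$

Let $D$ be diagonal with entries $D_x=x_1\cdots x_m\operatorname{sgn}g(x)$. Since $x_1\cdots x_m$ is orthogonal to all polynomials of degree less than $m$, we have $\Pi_kD\Pi_l=0$ when $k+l<m-d$. The numbers $2^{-m}\|\Pi_kD\Pi_l\|_F^2$ form a probability distribution on pairs $(k,l)$, with both marginals $\mathrm{Bin}(m,1/2)$.

Under this distribution $\zeta=2(k+l-m)$ has mean zero and is at least $-2d$. Thus $\mathbb E|\zeta|\le4d$, while the marginals give $\mathbb E\zeta^4\le48m^2$. By Hölder's inequality,
$$2^{-m}\|MD+DM\|_F^2=\mathbb E\zeta^2\le(4d)^{2/3}(48m^2)^{1/3}\le12\kappa m.$$
In terms of entries, this says
$$2^{-m}\sum_{x,y:\,D_x=D_y}M_{xy}^2\le3\kappa m.\tag{8}$$

Let $a_s$ be $2^{-m}$ times the sum of $M_{xy}^2$ over ordered pairs at Hamming distance $s$. Then $\sum a_s=m$, and $\sum sa_s\le m$ by (7). So
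$$2a_0+a_1\ge\sum_s(2-s)a_s\ge m.$$
By (8), the diagonal and the edges on which $g$ changes sign contribute at most $6\kappa m$ to $2a_0+a_1$. By (7), the other edges contribute at most $m\Pr(g(x)g(x^i)>0)$. This proves (a).

For (b), let $E_i$ be the orthogonal projection onto the functions $|g|^{1/2}u$ with $u$ independent of $x_i$. Its range meets $U_k$ in dimension at least $\sum_{l\le k}\binom{m-1}l$. Since $M=mI-2\sum_{k<m}(\Pi_0+\dots+\Pi_k)$,
$$\operatorname{Tr}(E_iM)\le m2^{m-1}-2\sum_{k<m}\sum_{l\le k}\binom{m-1}l=-2^{m-1}.$$
Row $x$ of $I-2E_i$ has the entry $\beta_i(x)$ at $x$, the entry $-(1-\beta_i(x)^2)^{1/2}$ at $x^i$, and zeros elsewhere. Using (7), we get
$$1\le2^{-m}\operatorname{Tr}((I-2E_i)M)\le\mathbb E[M_{xx}\beta_i(x)]+1-\tfrac12\mathbb E\beta_i^2 .$$
Sum over $i$ and apply the Cauchy–Schwarz inequality, noting that $\mathbb EM_{xx}^2\le3\kappa m$ by (8). $\square$

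The next lemma controls values as well as signs. Kane [6] used relative estimates of this kind for Gaussian variables. The random partition in the proof is due to Peres [9].

**Lemma 4.** *There is an absolute constant $c_0$ such that every polynomial $F$ of degree at most $d$ on $\Omega_n$, with values in a real Hilbert space, satisfies*
$$\mathbb E\,r(F(X_0),F(X_t))\le\omega(t):=c_0\,d\,t^{1/36}\qquad(t\ge0).$$

**Proof.** We first show that on $\Omega_m$, with $x$ and $i$ uniform,
$$\mathbb E\,r(F(x),F(x^i))^2\le c\,(d^8/m)^{1/18}.\tag{9}$$
We may assume $m>d^8$. Begin with $F=g$ as in Lemma 3. Since $\beta_j(x^j)=-\beta_j(x)$,
$$\mathbb E\beta_i\beta_j\le\tfrac12\mathbb E|\beta_i(x)-\beta_i(x^j)|.$$
For $-1<s<1$, the sign of $\beta_i(x)-s$ is that of $(1-s)^2g(x^i)^2-(1+s)^2g(x)^2$. This polynomial has degree at most $2d$, and it has zeros for only finitely many $s$. Apply Lemma 3(a) to it and integrate over $s$. It follows that the average of $\mathbb E\beta_i\beta_j$ over $i\ne j$ is at most $c\kappa$.

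Choose $k=\lfloor1/\kappa\rfloor$ coordinates at random and fix the others at random. Lemma 3(b) on the resulting subcube, followed by Jensen's inequality, gives
$$\frac km\sum_{i=1}^m\mathbb E\beta_i^2\le2\big(3k(d^2/k)^{1/3}\big)^{1/2}(k+ck^2\kappa)^{1/2}\le ck(d^8/m)^{1/18}.$$
We have $r(g(x),g(x^i))=|\beta_i(x)|$ unless the sign changes. Thus Lemma 3(a) completes the proof of (9) for $g$.

If $g$ has zeros, add a constant tending to zero and use the lower semicontinuity of $r$. For vector-valued $F$, apply the scalar case to $\langle\gamma,F\rangle$, where $\gamma$ is standard Gaussian in the span of the values of $F$. This suffices because the Cauchy–Schwarz inequality gives
$$\tfrac2\pi|a-b|^2=(\mathbb E|\langle\gamma,a-b\rangle|)^2\le(|a|+|b|)^2\,\mathbb E\,r(\langle\gamma,a\rangle,\langle\gamma,b\rangle)^2.$$

Finally, let $t>0$ and $m=\lfloor1/\nu_t\rfloor\ge1/(2t)$. Independently put each of the $n$ coordinates into at most one of $m$ blocks, each block having probability $\nu_t$. Take $z$ uniform on $\Omega_n$. For $y\in\Omega_m$, obtain $z(y)$ from $z$ by multiplying block $i$ by $y_i$ for every $i$. Then $y\mapsto F(z(y))$ has degree at most $d$, and $(z(y),z(y^i))$ is distributed as $(X_0,X_t)$. Now apply (9) and take square roots. $\square$

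Since $\omega$ is concave, Lemma 4 also holds at an independent random time with mean $t$.

From now on $f$ is a form (1), so that $Lf=-2df$. Define
$$P=(f,\Delta_1f,\dots,\Delta_nf),\qquad h=|P|^2,\qquad
q(x)=\begin{cases}\sum_i f_-(x^i)^2&\text{if }f(x)\ge0,\\ \sum_i(\Delta_if(x))^2&\text{if }f(x)<0.\end{cases}$$
The polynomial $P$ has degree at most $d$, and $0\le q\le h$. For a time horizon $\tau>0$ put
$$V=\int_0^\tau h(X_t)\,dt,\qquad Q=\int_0^\tau q(X_t)\,dt .$$
For $Y\ge0$ define the stopping time
$$S_Y=\min\Big(\tau,\ \inf\Big\{t:\int_0^tq(X_s)\,ds>Y^2\Big\}\Big).$$
Note that $S_Y=\tau$ whenever $Q\le Y^2$. The following lemma shows that $Q$ controls the effect of the negative values.

**Lemma 5.** *If $f(x)\ge0$ and $S\le S_Y$ is a stopping time, then*
$$\mathbb E_x\Big[|f(X_S)|+2d\int_0^S|f(X_t)|\,dt\Big]\le f(x)+(2+4d\tau)Y.$$

**Proof.** Where $f\ge0$ we have $L(f_-^2)=q$. Where $f<0$ we have $L(f_-^2)\le L(f^2)=q-4df^2\le q$. Dynkin's formula therefore gives $\mathbb E_xf_-(X_S)^2\le Y^2$, and the same holds at the times $\min(t,S)$. Hence
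$$\mathbb E_xf_-(X_S)\le Y,\qquad\mathbb E_x\int_0^Sf_-(X_t)\,dt\le\tau Y.$$
Dynkin's formula for $f$ reads $\mathbb E_x[f(X_S)+2d\int_0^Sf(X_t)\,dt]=f(x)$. Now use $|f|=f+2f_-$. $\square$

Next we show that a rare set carries little of $V$, however large $h$ may be on it.

**Lemma 6.** *Let $0<\delta\le\tau$, and let $\sigma$ be an exponential time with mean $\delta$, independent of the walk.*

*(a) For $B\subseteq\Omega_n$, the fraction $\pi(B)=V^{-1}\int_0^\tau h(X_t)1_B(X_t)\,dt$ satisfies*
$$\mathbb E\,\pi(B)\le c\,\omega(\delta)+c\,(\tau\mu(B)/\delta)^{1/2}.$$

*(b) If $\lambda>0$ and $\Pr(h(X_{t+\sigma})>\lambda h(X_0))\le b$ for all $0\le t\le\tau$, then*
$$\Pr(V>8\lambda\tau h(X_0))\le c\,\omega(\delta)+c\,(\tau b/\delta)^{1/2}.$$

**Proof.** Let $W'$ be an independent copy of $W_\sigma$. The walk $X_t'=X_tW'$ has the same law as $X_t$. Let $V'$ and $\pi'$ be the corresponding quantities.

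Given $(W_t)$, the map $x\mapsto(P(xW_t))_{t\le\tau}$ is a polynomial of degree at most $d$ with values in $L^2([0,\tau];\mathbb R^{n+1})$. For nonzero $u,v$ in this space,
$$\int_0^\tau\left|\frac{|u(t)|^2}{\|u\|^2}-\frac{|v(t)|^2}{\|v\|^2}\right|dt\le2\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\le8r(u,v).$$
The bound $8r(u,v)$ also holds if $u$ or $v$ vanishes. So Lemma 4 gives
$$\mathbb E\int_0^\tau|h(X_t)/V-h(X_t')/V'|\,dt\le8\omega(\delta).\tag{10}$$

In case (a) put $B_x=B_x^*=B$ and $b=\mu(B)$. In case (b) put $B_x=\{h>4\lambda h(x)\}$ and $B_x^*=\{h>\lambda h(x)\}$. By Lemma 4 and (6), $B_{X_0'}\subseteq B^*_{X_0}$ except with probability $3\omega(\delta)$. With $\varphi_x(z)=\Pr(zW'\in B_x^*)$, inequality (10) yields
$$\mathbb E\,\pi(B_{X_0})=\mathbb E\,\pi'(B_{X_0'})\le11\omega(\delta)+\mathbb E\sup_{t\le\tau}\varphi_{X_0}(X_t).\tag{11}$$

Because $\sigma$ is exponential, $L\varphi_x=(\varphi_x-1_{B_x^*})/\delta\le\varphi_x/\delta$. Thus $e^{-t/\delta}\varphi_{X_0}(X_t)$ is a nonnegative supermartingale. Also $\mathbb E\varphi_{X_0}(X_t)\le b$ for $t\le\tau$. Apply the maximal inequality on $\lceil\tau/\delta\rceil$ intervals of length $\delta$. It shows that the supremum in (11) exceeds $s$ with probability at most $2e\tau b/(\delta s)$. The supremum is at most $1$, so its mean is at most $c(\tau b/\delta)^{1/2}$.

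This proves (a). For (b), note that $V>8\lambda\tau h(X_0)$ implies $\pi(B_{X_0})>1/2$. $\square$

We now set up the contradiction. Suppose that the first inequality of (2), for uniform signs, fails for every $C$. For each positive integer $j$ choose a form $f$ with
$$\varepsilon:=\mu(f<0)<\big(\mu(f\ne0)/(2d)\big)^j.$$
The dependence on $j$ is suppressed. Since $f$ is nonzero and has mean zero, $\varepsilon>0$. With $N=\varepsilon^{-1/\sqrt j}$ we have
$$N\to\infty,\qquad d\le N,\qquad\mu(f\ne0)\ge1/N,\qquad\varepsilon=N^{-\sqrt j}.\tag{12}$$

Lemmas 7–10 concern this sequence. A *power* means $N^a$, where the real number $a$ does not depend on $j$. Inequalities involving powers are asserted for all sufficiently large $j$. Thus $\varepsilon$ is smaller than every power, and $\omega(\delta)$ is smaller than any given power when $\delta$ is a sufficiently small power.

For nonnegative random variables we write

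- $U\preceq U'$ if for every power $\eta$ there is a power $R$ with $\Pr(U>RU')\le\eta$;
- $U\ll U'$ if $\Pr(U>\theta U')\le\eta$ for all powers $\theta$ and $\eta$.

Clearly $U\ll U'\preceq U''$ implies $U\ll U''$. By Lemma 6(a), for all powers $\tau,\eta$ there is a power $\eta'$ such that
$$\mu(B)\le\eta'\quad\Longrightarrow\quad\mathbb E\,\pi(B)\le\eta.\tag{13}$$

**Lemma 7.** *Under (12), $Q\ll V$ for every power $\tau$.*

**Proof.** Define vectors $v$ and $u$ by $v_i=(f_++\Delta_if)_-$ and $u=v/|P|$. Then $|u|\le1$, and $q/h=|u|^2$ wherever $f\ge0$. Moreover, $u_i(x)\ne0$ implies $f(x^i)<0$.

Fix a power $\eta<1/2$ and a power $\delta\le1/2$ with $\omega(\delta)\le\eta^2$. Write $(x,x')=(X_0,X_\delta)$. By Lemma 4 and (6), except with probability $6\eta$,
$$|f(x')-f(x)|\le\eta|f(x)|,\qquad|P(x')-P(x)|\le\eta|P(x)|.$$
On this event $f_+(x')=sf_+(x)$ for some $s$ with $|s-1|\le\eta$. Replacing each $\Delta_if(x')$ by $s\Delta_if(x)$ shows that $|v(x')-sv(x)|\le2\eta|P(x)|$. Hence $|v(x')-v(x)|\le3\eta|P(x)|$ and $|u(x')-u(x)|\le4\eta$. It follows that $\mathbb E|u(x')-u(x)|\le16\eta$.

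On the other hand, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\langle u(x),u(x')\rangle\le\Big(\mathbb E\sum_iu_i(x)^2\,T_\delta1_{\{f<0\}}(x^i)\Big)^{1/2}\le(2\varepsilon/\delta)^{1/2}.$$
Therefore $\mathbb E(q/h)\le\varepsilon+16\eta+(2\varepsilon/\delta)^{1/2}$. Since $\eta$ was arbitrary, $\mathbb E(q/h)$ is smaller than every power.

For any power $\theta$, the measure of $B=\{q>\theta h\}$ is then smaller than every power, and $Q/V\le\theta+\pi(B)$. By (13), $\mathbb E(Q/V)$ is smaller than every power. Markov's inequality finishes the proof. $\square$

**Lemma 8.** *Under (12), $h(X_0)\preceq f(X_0)^2$.*

**Proof.** Fix a power $\eta<1$. Take $\tau=\delta\le1/32$ to be a power so small that
$$\Pr(V>h(X_0))\le\eta,\qquad\Pr\big(|P(X_t)-P(X_0)|>|P(X_0)|/4\big)\le\eta\quad(t\le\delta).$$
Lemma 4 gives the second condition. Lemma 6(b), with $\lambda=4$ and $b=3\omega(2\delta)$, gives the first. Put $\theta=\eta\delta/N$ and $Y=\theta|P(X_0)|$. By Lemma 7, $S_Y=\delta$ except with probability $2\eta$.

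Let $B=\{0\le f<\theta|P|\}$. Fix $x\in B$, and set
$$g=f/|P(x)|,\qquad G_x=\{z:|P(z)-P(x)|\le|P(x)|/4\}.$$
For $z\in G_x$ we have $\sum_i(\Delta_ig(z))^2\ge1/4$, and $g(z)$ and all $g(z^i)$ lie in $[-2,2]$.

The convex function $\psi(s)=\sqrt{1+s^2}-1$ satisfies $0\le\psi(s)\le|s|$ and $|\psi'|\le1$. On $[-2,2]$ it satisfies $\psi''\ge1/12$. Taylor's formula gives
$$L(\psi\circ g)\ge-2d|g|+\tfrac1{96}1_{G_x}.$$
By Dynkin's formula and Lemma 5,
$$\tfrac1{96}\,\mathbb E_x\int_0^{S_Y}1_{G_x}(X_t)\,dt\le\theta+(2+4d\delta)\theta\le7\eta\delta .$$
For each $t<\delta$, the probability that $X_0\in B$, $S_Y=\delta$ and $X_t\in G_{X_0}$ is at least $\mu(B)-3\eta$. Averaging over $x$ therefore gives $\mu(B)\le675\eta$. Hence $\mu(h>\theta^{-2}f^2)\le675\eta+\varepsilon$. $\square$

Lemma 8 limits the effect of one sign change at a typical point. We turn it into a crude bound on growth over a long time.

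**Lemma 9.** *Under (12), for all powers $\tau,\eta$ there is a power $A$ such that*
$$\Pr(|f(X_t)|>e^A|f(X_0)|)\le\eta\qquad\text{for all }0\le t\le\tau.$$

**Proof.** We may assume $\tau\ge1$ and $\eta<1$, and it suffices to obtain the bound $c\eta$. Choose a power $\delta\le1/2$ with $\omega(\delta)\le\eta$. By Lemma 8 there is a power $R\ge1$ such that $B=\{h>R^2f^2\}$ has measure at most $\eta^4\delta^2/\tau$. Put
$$\ell=\frac{R\tau}{\eta^4\delta},\qquad m=\Big\lceil\frac{\tau^2}{\eta^4\delta^2}\Big\rceil,\qquad s=\frac tm,\qquad z_k=X_{ks}\quad(0\le k\le m).$$

We record the size of $f(x)$ by a unit vector $\Phi(x)\in L^2(\mathbb R)\oplus\mathbb R$. If $f(x)\ne0$, it is $\ell^{-1/2}$ times the indicator of $[\log|f(x)|,\log|f(x)|+\ell]$. If $f(x)=0$, it is $(0,1)$. The inner product $\alpha(x,y)=\langle\Phi(x),\Phi(y)\rangle$ lies in $[0,1]$, and
$$\alpha(x,y)=\Big(1-\ell^{-1}\big|\log|f(x)/f(y)|\big|\Big)_+\qquad\text{if }f(x)f(y)\ne0.$$
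Let $\Psi=T_\delta\Phi$. We first prove that
$$\mathbb E\max_{1\le k\le m}|\Psi(z_k)-\Psi(z_{k-1})|\le c\eta.\tag{14}$$

If neither $x$ nor $x^i$ is in $B$, each of $|f(x)|$ and $|f(x^i)|$ is at most $1+R$ times the other. So in all cases
$$|\Delta_i\Phi(x)|^2\le2R/\ell+2\cdot1_B(x)+2\cdot1_B(x^i).$$
Since $\Delta_i$ commutes with $T_\delta$, Jensen's inequality and (5) give
$$J:=\mathbb E\max_i|\Delta_i\Psi|^2\le2R/\ell+2(1+2/\delta)\mu(B)\le7\eta^4\delta/\tau.$$

Next, $\Delta_i\Psi(x)=\mathbb E[\Phi(xW_\delta)\zeta_i]$, where $1+\zeta_i$ is the likelihood ratio for reversing coordinate $i$ of $W_\delta$. The $\zeta_i$ are independent and centered, with variance $(1-2\nu_\delta)^2/(\nu_\delta(1-\nu_\delta))\le2/\delta$. By Bessel's inequality, $\sum_i|\Delta_i\Psi(x)|^2\le2/\delta$ for every $x$. Also $\mathbb E|L\Psi|^2\le\delta^{-2}$, because $\lambda e^{-\delta\lambda}\le1/\delta$ for $\lambda\ge0$.

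The martingale $M_u=\Psi(X_u)-\Psi(X_0)-\int_0^uL\Psi(X_v)\,dv$ has jumps $\Delta_i\Psi$, each at rate $1$. Hence $\mathbb E|M_u|^2\le2u/\delta$. Apply Dynkin's formula with the inequality
$$|a+b|^4-|a|^4-4|a|^2\langle a,b\rangle\le8|a|^2|b|^2+3|b|^4$$
to obtain $\mathbb E|M_s|^4\le16s^2/\delta^2+6Js/\delta$. By stationarity, the left side of (14) is at most
$$(m\,\mathbb E|M_s|^4)^{1/4}+(ms^2/\delta^2)^{1/2}\le c\eta .$$

Given $(W_u)$, now consider the polynomial
$$F(x)=\big(e^{-2\ell k}f(xW_{ks})\big)_{k=0}^m .$$
Let $W'$ be an independent copy of $W_\delta$, and write
$$x=X_0,\qquad x'=xW',\qquad r=r(F(x),F(x')),\qquad w_k=F_k(x)^2/|F(x)|^2.$$
Lemma 4 gives $\mathbb Er\le\eta$. If $w_k>0$, then, since $\ell\ge1$,
$$1-\alpha(z_k,z_kW')\le2|F_k(x')-F_k(x)|/|F_k(x)|.$$
By the Cauchy–Schwarz inequality and (6), $\sum_kw_k(1-\alpha(z_k,z_kW'))\le6r$. (For $r>1/3$ this is trivial.) The mean of $\alpha(z_k,z_lW')$ over $W'$ is $\langle\Phi(z_k),\Psi(z_l)\rangle$. Thus (14) implies
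$$\mathbb E\sum_{k\ge1}w_k\big(1-\alpha(z_k,z_{k-1}W')\big)\le c\eta.\tag{15}$$

If $\alpha(z_k,z_{k-1}W')>0$, then $|f(z_k)|\le e^\ell|f(z_{k-1}W')|$, and so $|F_k(x)|\le e^{-\ell}|F_{k-1}(x')|$. When $r\le1/3$, these indices have total weight at most $4e^{-2\ell}\le4\eta$. Since $\Pr(r>1/3)\le3\eta$, we conclude from (15) that $\mathbb E\sum_{k\ge1}w_k\le c\eta$.

Finally, $|f(X_t)|>e^{2\ell m}|f(X_0)|$ implies $w_m>w_0$, and hence $\sum_{k\ge1}w_k>1/2$. Any power $A\ge2\ell m$ therefore works. $\square$

**Lemma 10.** *Under (12), $Q\ll f(X_0)^2$ for every power $\tau$.*

**Proof.** Fix powers $\eta,\theta<1$. We claim that, for some power $A$,
$$\Pr(V>4^Af(X_0)^2)\le\eta.\tag{16}$$
In Lemma 6(b), choose a power $\delta\le\min(\tau,1/N)$ that makes the first error term at most $\eta/4$. Then $\Pr(\sigma>1)\le e^{-N}$. Apply Lemma 8 at the uniform point $X_{t+\sigma}$, apply Lemma 9 up to time $\tau+1$, and use $f^2\le h$. These show that $b$ can be made smaller than any given power by taking $\log\lambda$ to be a large power. Thus $V\le8\lambda\tau h(X_0)$ except with probability $\eta/2$. Another application of Lemma 8 gives (16).

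Let $f^*=\max_{t\le\tau}|f(X_t)|$. If $\pi(\{h>R^2f^2\})\le1/2$, then $V\le2R^2\tau(f^*)^2$. So Lemma 8 and (13) give $V\preceq(f^*)^2$, and Lemma 7 gives $Q\ll(f^*)^2$. Recall also that $Q\le V$. For any power $\Lambda$, we therefore have with probability at least $1-3\eta$ that
$$f(X_0)\ge0,\qquad\sqrt Q\le2^Af(X_0),\qquad f^*\ge\Lambda\sqrt Q.\tag{17}$$

Suppose that (17) holds and $\sqrt Q>\theta f(X_0)$. Then $f(X_0)>0$, and $Y/2<\sqrt Q\le Y$ for one of the numbers
$$Y=2^k\theta f(X_0),\qquad1\le k\le A+\log_2(1/\theta)+1.$$
For this $Y$ we have $S_Y=\tau$, and $|f(X_t)|$ reaches $\Lambda Y/2$ by time $S_Y$.

For fixed $X_0$ and $k$, apply Lemma 5 at the earlier of this hitting time and $S_Y$. The probability of such a hit is at most $2(\theta^{-1}+2+4d\tau)/\Lambda$. Choose the power $\Lambda$ so large that the sum over $k$ is at most $\eta$. We obtain $\Pr(\sqrt Q>\theta|f(X_0)|)\le4\eta$. $\square$

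**Proof of Theorem 1.** Suppose that a sequence satisfying (12) exists. Take $\tau=N^2$ and $Y=|f(X_0)|/(2+4d\tau)$. By Lemma 10, the event
$$E=\{f(X_0)\ge0,\ S_Y=\tau\}$$
has probability at least $1-N^{-2}$. Lemma 5 gives
$$\mathbb E_x\Big[1_E\int_0^\tau|f(X_t)|\,dt\Big]\le f(x)\qquad\text{if }f(x)\ge0.\tag{18}$$

Let $U$ be the total time in $[0,\tau]$ during which $f(X_t)\ne0$ and $|f(X_t)|\ge|f(X_0)|$. By (18), $\mathbb E_x[U1_E]$ is at most $1$ if $f(x)>0$, and it is zero if $f(x)=0$. Hence
$$\mathbb EU\le1+\tau N^{-2}=2.$$
But the pair $(X_0,X_t)$ is exchangeable, so each $t$ is counted with probability at least $\mu(f\ne0)/2$. Thus $\mathbb EU\ge\tau/(2N)=N/2$, a contradiction. This proves the first inequality of (2) for uniform signs.

For independent symmetric variables, write $\xi_i$ in law as $|\xi_i|$ times an independent uniform sign. Given the absolute values, $f$ is a form (1) in these signs. The first inequality follows from Jensen's inequality, since $C\ge1$.

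The second inequality is immediate if $\Pr(f(\xi)=0)\ge1/2$. Otherwise it follows from the first. $\square$

To obtain (3) we argue as in [1]. Write each $R_k$ as a sum of $\operatorname{rank}R_k$ matrices $bb^T$. Hoeffding's inequality gives $\Pr((b^T\xi)^2>\rho^2|b|^2)\le2e^{-\rho^2/2}$. With $\rho$ as in (3), these probabilities sum to at most $(4d)^{-C}/2$. So some sign vector with $f\le0$ avoids all of these events.

## 3. Proof of the upper bounds

The first example is the classical eigenfunction attached to the Hamming code. Its monomials are indexed by the nonempty products of the halving vectors used in [3].

**Proof of Theorem 2.** Let $d=2^s$ with $s\ge1$. Index $2d$ variables by $v\in\mathbb F_2^{s+1}$, and define the degree $d$ form
$$H_d(x)=-\sum_{a\ne0}\ \prod_{v:\,a\cdot v=1}x_v .$$
The monomial indexed by $a$ equals $(-1)^{a\cdot u}$, where $u=\sum_{v:\,x_v=-1}v$ is uniform on $\mathbb F_2^{s+1}$. Thus $H_d=1-2d$ with probability $1/(2d)$, and $H_d=1$ otherwise. This proves the first assertion.

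Now let $d=2k$, where we may assume that $k$ is large. Take copies $y_1,\dots,y_k$ of $H_2$ on disjoint sets of variables. Let $w$ be the number of them equal to $-3$; the rest equal $1$. Their elementary symmetric functions satisfy
$$\sum_{j=0}^ke_j(y)z^j=F_w(z):=(1+z)^{k-w}(1-3z)^w .$$
By Hoeffding's inequality, except with probability $2/k^2$, the number $w$ lies in a fixed integer interval $[w_0,w_0+\ell]\subseteq[0,k]$ with $\ell\le2\sqrt{k\log k}$. Let $m$ be the largest power of two not exceeding $\frac14\sqrt{k/\log k}$. Then $m(\ell+2m)<k$.

We claim that there are real numbers $c_j$ such that
$$\sum_{0\le j\le k,\ \ j\equiv k\ (\mathrm{mod}\ m)}c_je_j(y)=1\qquad\text{whenever }w_0\le w\le w_0+\ell.\tag{19}$$
Otherwise, linear duality gives a combination $F$ of $F_{w_0},\dots,F_{w_0+\ell}$ with $F(0)\ne0$ and with no terms $z^j$ for $j\equiv k\pmod m$. So
$$\sum_{\zeta^m=1}\zeta^{-k}F(\zeta z)=0.$$
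The polynomial $F$ has degree at most $k$ and is divisible by $(1+z)^{k-w_0-\ell}(1-3z)^{w_0}$.

We use the standard Wronskian argument for vanishing sums [2]. Choose a minimal linearly dependent subfamily of the polynomials $F(\zeta z)$. It has $t$ members, with $2\le t\le m$. Any $t-1$ of them form a basis of the same space, so their Wronskians agree up to nonzero factors. This Wronskian is a nonzero polynomial of degree at most $(t-1)k$.

For each of the $t$ values of $\zeta$, the orders of vanishing of the Wronskian at $-1/\zeta$ and $1/(3\zeta)$ add up to at least $k-\ell-2t$. These $2t$ points are distinct. Hence $t(k-\ell-2t)\le(t-1)k$, which gives $k\le m(\ell+2m)$. This contradiction proves (19).

It remains to make (19) homogeneous. The form $e_j(y)$ has degree $2j$ in the original variables. The missing degree $2(k-j)$ is a sum of distinct powers of two, each at least $2m$. For each power of two $a$ with $2m\le a\le d$, take one copy of $H_a$ on its own new variables. Multiply every term of (19) by the copies that supply its missing degree.

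The result is a form (1) of degree $d$. All the new factors equal $1$ except with probability at most $\sum_a1/(2a)\le1/(2m)$. Therefore
$$p_d\le\frac1{2m}+\frac2{k^2}=O\big(\sqrt{\log d/d}\big).\qquad\square$$

We have not determined the exact order of $p_d$. Theorem 2 shows that it cannot exceed $1/d$ along powers of two, and we do not know whether a matching lower bound holds. Since $C$ is not computed, Theorem 1 improves on the moment bound only for sufficiently large $d$, and it gives no new constant for $d=2$.
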